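\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}[1]{\langle #1\rangle}

\title{On Lexical Invariance under a Bit Budget:\\ One Embedding Is Nearly Optimal for Every Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A task on multisets is lexical invariant if renaming the elements does not change its answers. For example, it must treat $\{x,y,y,z\}$ and $\{7,4,4,9\}$ alike. Zhang showed that the counts, here $\{1,1,2\}$, are a most expressive representation for such tasks. A narrow sum-pooling model cannot recover the counts, so we ask whether a most expressive representation also exists at every bit budget. We prove that it does, up to logarithmic factors. For multisets of at most $n$ elements and any budget $s$, we give one random $0/1$ embedding of width $s\cdot\mathrm{polylog}(ns)$. Its sum solves \emph{every} lexical invariant task that \emph{any} sum-pooling model with $s$ bits solves, whether the task is classification, estimation, search or sampling. Only the readout depends on the task, and the width is optimal up to the logarithmic factors. Equivalently, a single sparse linear sketch is nearly space-optimal among linear sketches for all symmetric problems. Earlier results of this kind cover particular classes, such as symmetric norms and certain frequency sums. We obtain the same conclusion for linear message passing on graphs.
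\end{abstract}

\section{Introduction}
When features are anonymized by a fresh hash for each record, a model can use only the pattern of equalities among them. Zhang~\cite{zhang} identified this pattern with the counts of a multiset and with the difference matrix of a graph. His experiments compare models given this pattern with models that embed the hashes and add up the embeddings, as in DeepSet~\cite{zaheer}. Models of the second kind keep only a short vector, which can be updated and merged without storing the data. However, the vector loses information, and the best embedding could depend on the task. We show that choosing the embedding for the task saves at most a polylogarithmic factor in bits.

Work on the width of DeepSet mostly asks when the sum determines the whole multiset~\cite{wagstaff,amir}. The closest results concern linear sketches, which are the same objects as finite-precision DeepSets. Following Alon, Matias and Szegedy~\cite{ams}, the subsampling method of Indyk and Woodruff~\cite{iw} was extended to nearly all tractable frequency sums~\cite{bo,bcwy}, and to all symmetric norms with nearly optimal space~\cite{norms}. Pettie and Wang~\cite{pw} and Wang~\cite{wang} treated further frequency sums. Wang points out that no sketch has been proved to handle all the tractable ones, and conjectures that his does. We give a different sketch and prove that it competes with every linear sketch, on every symmetric problem, at every size. Li, Nguyen and Woodruff~\cite{lnw} reduce turnstile algorithms to linear sketches, but their sketch depends on the algorithm. In spirit, our result is a counterpart of Valiant's canonical tester for symmetric properties of distributions~\cite{valiant}.

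\section{Lexical Invariant Pooling Theory of Multisets}
We begin with the models and with the meaning of ``most expressive'' under a budget.

\begin{definition}\textbf{($s$-bit DeepSet)}~
An \emph{$s$-bit DeepSet} consists of an abelian group $G$ with $|G|\le 2^s$ and a random pair $(\phi,\rho)$, where $\phi:\Sigma^*\to G$ is the embedding and $\rho$ is a readout on $G$. On a multiset $x$ it outputs $\rho(\sum_{\sigma\in x}\phi(\sigma))$. A \emph{task} assigns a set of acceptable answers to each multiset of at most $n$ strings. It is \emph{lexical invariant} if injective renaming of the strings preserves this set. A DeepSet \emph{solves} it with error $\delta$ if, on every input, the output is acceptable with probability at least $1-\delta$.
\end{definition}

Fixed-point sum pooling is the case $G=(\Z/2^b\Z)^w$. The randomness can include the salt of a hash function, and it is not charged to the budget. The functions $\phi$ and $\rho$ are arbitrary.

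\begin{definition}\textbf{(most expressive embedding)}~
A random embedding $\Phi$ is \emph{$(s,\varepsilon)$-most expressive} if every lexical invariant task that some $s$-bit DeepSet solves with error $\delta$ is solved with error $\delta+\varepsilon$ by a DeepSet with embedding $\Phi$.
\end{definition}

\begin{theorem}\label{thm:set}
There is an absolute constant $C$ such that, for all $n,s\ge1$ and $0<\varepsilon\le1/5$, there is an $(s,\varepsilon)$-most expressive embedding $\Phi:\Sigma^*\to\{0,1\}^w$, pooled by integer addition, with
\[
w\le s\,\varepsilon^{-3}\log_2^C(2ns/\varepsilon).
\]
Each vector $\Phi(\sigma)$ has at most $\varepsilon^{-2}\log_2^C(2ns/\varepsilon)$ nonzero entries. Conversely, for $C\log_2 n\le s\le n$, every $(s,\varepsilon)$-most expressive embedding needs $\Omega(s/\log n)$ bits.
\end{theorem}

For example, suppose that some statistic of the counts can be estimated from $n^{1/3}$ bits by a specially designed dense embedding. Then it can be estimated from $n^{1/3}\mathrm{polylog}(n)$ coordinates of $\Phi$, which was chosen without knowledge of the statistic.

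We prove more: the sum of $\Phi$ lets us sample the competing model's pooled vector. For use on graphs we allow vector counts. Let $\Gamma=\Z^m$. An \emph{input} is a map $x:\Sigma^*\to\Gamma$ of size $\sum_\sigma\|x(\sigma)\|_\infty\le n$. A \emph{column} is a homomorphism $\Gamma\to G$. For multisets, $m=1$ and a column is an element of $G$. Put
\[
\ell=\lceil C_0\,m\log_2(2mns/\varepsilon)\rceil,
\]
where $C_0$ is a large absolute constant.

\begin{theorem}\label{thm:sim}
There is a random $0/1$ embedding $\Phi$, depending only on $n,m,s,\varepsilon$, with width $s\varepsilon^{-3}\ell^{O(1)}$ and $\varepsilon^{-2}\ell^{O(1)}$ nonzero entries per string, that has the following property. For every abelian group $G$ with $|G|\le2^s$ and every distribution $\pi_*$ on columns, there is a randomized readout of $\sum_\sigma\Phi(\sigma)\otimes x(\sigma)$ whose output, for every input $x$, is within total variation distance $\varepsilon$ of
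\[
\sum_\sigma B_\sigma x(\sigma),\qquad\text{where the } B_\sigma\sim\pi_*\text{ are independent.}
\]
The readout may use the random seed of $\Phi$, and the distribution of its output is taken over this seed too.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:set} from Theorem~\ref{thm:sim}]
Let $(\phi,\rho)$ solve a lexical invariant task. Replace each distinct input string by an independent uniform member of a fixed set of $\lceil n^2/\varepsilon\rceil$ strings. This is injective on the input with probability at least $1-\varepsilon/2$, so the error grows by at most $\varepsilon/2$. Given $(\phi,\rho)$, the embeddings of the new strings are independent with a common law $\pi_*$. Our readout draws $(\phi,\rho)$, applies Theorem~\ref{thm:sim} with accuracy $\varepsilon/2$, and applies $\rho$.

For the converse, consider deciding whether a multiset has a repeated element, given that it has at most $k+1$ elements and all counts are at most $2$. Hash to $100(k+1)^2$ labels and apply a random linear map over $\mathbb F_3$ with $O(k\log k)$ rows. This identifies the hashed count vector among $2^{O(k\log k)}$ candidates, and solves the task with error $1/10$. On the other hand, any DeepSet for this task can test whether $\sigma_i$ belongs to a set $I\subseteq\{\sigma_1,\dots,\sigma_k\}$, by adding the embedding of $\sigma_i$ to the pooled vector of $I$. By the \emph{index bound}~\cite{knr}, a randomized encoding of $k$ bits from which each bit can be recovered with probability $2/3$ has length $\Omega(k)$. Take $k=\Theta(s/\log n)$.
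\end{proof}

The rest of this section proves Theorem~\ref{thm:sim}. We hash the strings into roughly $s$ cells and keep a tiny sketch of each. A tiny sketch gives only a rough substitute for the cell, and the errors of $s$ substitutes would add up. We therefore correct each substitute almost exactly. The readout keeps part of its output as unsampled randomness with a known distribution. Adding a substitute creates such randomness. A correction consumes some, but is needed only rarely. Since a distribution on $G$ has entropy at most $s$, the readout is short of randomness in only about $s$ steps, and in those steps it uses smaller cells.

\subsection{Conventions and the embedding}
Set
\[
r=\ell^2,\qquad R_0=\ell^{18},\qquad R_1=\ell^{36},\qquad k=rR_1,\qquad \beta=\ell^{-45}.
\]
Two further parameters, $\alpha=\varepsilon/\ell^{O(1)}$ and $K=s\ell^{O(1)}/\varepsilon$, are fixed in Section~\ref{sec:all}. Let $J=\lceil\ell^{15}/\alpha^2\rceil$ and $M=\lceil\log_2n\rceil+1$. No exponent of $\ell$ depends on $C_0$. So we may assume that $\ell$ is large, and that the numbers of labels, cells and grid points below are at most $2^\ell$. A quantity is \emph{negligible} if it is $2^{-\Omega(\ell^2)}$.

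For signed measures on an abelian group, multiplication means convolution, $1=\delta_0$, and $\|\cdot\|$ is the $\ell_1$ norm, so that $\TV(p,q)=\|p-q\|/2$. We write $\approx$ when the norm of the difference is negligible. A tuple $\bb$ of columns defines a homomorphism $y\mapsto\sum_l b_ly_l$, and $\bb\nu$ is the image of a measure $\nu$ under it. For a column law $\pi$, a vector $z\in\Gamma$ and a list $c$ of vectors, put
\[
T_z[\pi]=\sum_b\pi(b)\,\delta_{bz},\qquad T_c[\pi]=\prod_iT_{c_i}[\pi].
\]
We omit $\pi$ when it is clear, and we regard an input as the list of its nonzero values. Our goal is to sample from $T_x[\pi_*]$.

A \emph{$u$-sample} of a list is the sum of the entries kept when each is kept independently with probability $u$. A \emph{row of width $R$} is the vector of bucket sums obtained by throwing the entries independently and uniformly into $R$ buckets. The \emph{rates} are the numbers $2^{-i}$ for $1\le i\le\ell$ and $1/R$ for $1\le R\le R_1$.

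\paragraph{The embedding.}
Hash the strings to $\lceil2n^2/\varepsilon\rceil$ \emph{labels}. This is injective on the input except with probability $\varepsilon/4$. We fix an injective outcome and regard $x$ as a function on labels.

There are $K$ \emph{cells} at each level $j<M$, and $2K$ at level $M$. A cell at level $j$ has \emph{mass} $p_j=2^{-j}/K$, so the masses sum to $1$. Each label independently joins one cell, with probability equal to its mass. The \emph{content} of a cell is $x$ with all labels outside the cell set to zero. We store:
\begin{itemize}
\item the \emph{pilot}, which is $J$ independent $u$-samples of $x$ for every rate $u$;
\item for each cell, two batches of $J$ independent $u$-samples of its content for every rate $u$, and $J$ independent rows of every width $R\le R_1$.
\end{itemize}
The choices that define samples and rows are made in advance for all labels, independently of the assignment to cells. The readout uses these choices, but never looks at the assignment of labels to cells. Every stored value is the sum of $x$ over a set of labels. So this is a $0/1$ embedding, with the width and sparsity claimed.

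\subsection{Noise adapted to the input}
A \emph{word norm} is given by at most $\ell^2$ generators $v\in\Gamma$ with costs $\kappa_v>0$:
\[
d(z)=\min\Big\{\sum_v\kappa_v|n_v| : z=\sum_vn_vv,\ n_v\in\Z\Big\}\in[0,\infty].
\]
For a list $c$ write $d^2(c)=\sum_id(c_i)^2$. Let $\dist{t}$ be the distance from $t$ to the nearest integer, and let $\psi_c(\theta)=\sum_i\dist{\theta\cdot c_i}^2$ for $\theta\in\mathbb R^m$.

The first lemma builds a noise distribution that is wide enough to blur most of a cell, yet is controlled by the cell's own content. It uses the large Fourier coefficients of a random subsum, as in Littlewood--Offord theory~\cite{halasz,nv}.

\begin{lemma}\label{lem:noise}
From the pilot one can compute, for every level $j$, a word norm $d_j$, a probability measure $\xi_j$ on $\Gamma$, and a set $\mathcal M_j$ of at most $4\ell^3$ vectors, with $\mathcal M_M=\emptyset$, such that:
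\begin{enumerate}
\item[(a)] $\delta_z\xi_j\le e^{\beta d_j(z)}\xi_j$ pointwise whenever $d_j(z)<\infty$. Also, $\xi_j$ is within $2^{-\ell^6}$ in norm of a product of at most $4\ell^3$ probability measures, each supported on a pair $\{0,w\}$ with $w\in\mathcal M_j$.
\end{enumerate}
Except with negligible probability, the content $a$ of every cell at every level $j$ satisfies:
\begin{enumerate}
\item[(b)] after deleting at most $\ell^8$ entries, $d_j^2(a)\le\ell^8$;
\item[(c)] if $j>1$, then $\dist{\theta\cdot w}^2\le\ell^{104}\psi_a(\theta)$ for all $w\in\mathcal M_{j-1}$ and $\theta\in\mathbb R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta$ be the grid of spacing $1/(200mn^2)$ in $(\mathbb R/\Z)^m$. Choose a rate $u\in(p_j/(200r),\,p_j/(100r)]$. For independent $u$-samples $X,X'$ of $x$,
\[
\E\cos\big(2\pi\theta\cdot(X-X')\big)=\prod_i\big(1-4u(1-u)\sin^2(\pi\theta\cdot x_i)\big)\in\big[1-40u\psi_x(\theta),\ e^{-8u\psi_x(\theta)}\big].
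\]
Let $\Theta_j$ be the set of grid points at which the empirical mean over pairs of pilot samples is at least $0.3$. By Hoeffding's inequality, except with negligible probability,
\begin{equation}\label{eq:spec}
\{\theta\in\Theta:p_j\psi_x(\theta)\le r\}\subseteq\Theta_j\subseteq\{\theta\in\Theta:p_j\psi_x(\theta)\le100r\}.
\end{equation}
Put $|z|_j=\max_{\theta\in\Theta_j}\dist{\theta\cdot z}$.

Call a list \emph{dissociated} if its subset sums are distinct. A dissociated list in $[-n,n]^m$ has fewer than $\ell$ entries, because $(2\ell n+1)^m<2^\ell$. Every entry of a list is a $\{0,\pm1\}$-combination of any maximal dissociated sublist.

\emph{The construction.} For $3\le i\le\lceil\log_2n\rceil+3$, take a maximal dissociated subset of $\{z\in\Gamma:\|z\|_\infty\le n,\ |z|_j\le2^{-i}\}$ and give its members cost $2^{-i}$. These generators define $d_j$, and
\begin{equation}\label{eq:word}
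d_j(z)\le\ell\max(2|z|_j,1/n)\qquad\text{if }\|z\|_\infty\le n\text{ and }|z|_j\le1/8.
\end{equation}
At level $M$ we use no generators. Under~\eqref{eq:spec} this agrees with the general rule: we then have $\Theta_M=\Theta$, so $|z|_M\ge1/3$ for every nonzero $z$ with $\|z\|_\infty\le n$.

Let $\xi_j$ be the law of $\sum_v(N_v-N_v')v$, where the variables are independent and take each value $t\ge0$ with probability proportional to $e^{-\beta\kappa_vt}$. The law of $N_v-N_v'$ is proportional to $e^{-\beta\kappa_v|t|}$, which gives the first part of (a). The binary digits of a geometric variable are independent. Keep the digits of weight $2^t\le\ell^6/(\beta\kappa_v)$. There are at most $2\ell$ of them, and all the others vanish except with probability $e^{-\ell^6}$. Let $\mathcal M_j$ consist of the corresponding vectors $\pm2^tv$. This proves (a).

\emph{Proof of (b).} Assume~\eqref{eq:spec}. Split $x$ into layers by repeatedly removing a maximal dissociated sublist, as one peels spanning forests from a graph~\cite{ni}. An entry $z$ in layer $t$ is a $\{0,\pm1\}$-combination of each of the first $t$ layers. By Cauchy--Schwarz, $t\dist{\theta\cdot z}^2\le\ell\psi_x(\theta)$, so $|z|_j^2\le100\ell r/(tp_j)$. Summing over the layers gives $\sum_i|x_i|_j^2\le100\ell^5/p_j$. By a Chernoff bound, $\sum_i|a_i|_j^2\le200\ell^5$ except with negligible probability. Delete the entries with $|a_i|_j>1/8$ and apply~\eqref{eq:word}.

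\emph{Proof of (c).} By~\eqref{eq:spec} and a Chernoff bound, except with negligible probability, $\psi_a(\theta')\ge r/4$ for all $\theta'\in\Theta\setminus\Theta_{j-1}$. Suppose $|z|_{j-1}\le1/8$, $\|z\|_\infty\le2n^2$ and $\eta=\dist{\theta\cdot z}>0$. The integer $t=\lceil1/(4\eta)\rceil\le1/\eta$ satisfies $\dist{t\theta\cdot z}\ge1/4$. The grid point $\theta'$ nearest to $t\theta$ has $\dist{\theta'\cdot z}\ge1/4-1/200$, so it lies outside $\Theta_{j-1}$. Hence
\[
t\sqrt{\psi_a(\theta)}\ge\sqrt{\psi_a(t\theta)}\ge\sqrt{r/4}-1/200\ge1,
\]
which gives $\eta^2\le\psi_a(\theta)$. Every $w\in\mathcal M_{j-1}$ is such a $z$ multiplied by an integer of size at most $8\ell^6/\beta=8\ell^{51}$. This proves (c).
\end{proof}

\subsection{Simulating one cell}
Fix a level and drop its subscript. Part (a) implies $\|(\delta_z-1)\xi\|\le2\beta d(z)$.

A probability measure $Q$ on $G$ \emph{absorbs} a set $\mathcal B$ of columns if, for every $\bb\in\mathcal B^k$, we are given a probability measure $Q_\bb$ with $\|Q-\bb(\xi^{\otimes k})Q_\bb\|\le2^{-\ell^6/2}$. Then every signed measure $\nu$ on $\Gamma^k$ satisfies
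\begin{equation}\label{eq:absorb}
\|(\bb\nu)Q-\bb(\nu\xi^{\otimes k})Q_\bb\|\le2^{-\ell^6/2}\|\nu\|,\qquad
\|(\bb\nu)Q\|\le\|\nu\xi^{\otimes k}\|+2^{-\ell^6/2}\|\nu\|.
\end{equation}
The second bound also applies to fewer than $k$ columns, by padding. In this subsection $Q$ absorbs $\mathcal B$, the law $\pi$ is supported on $\mathcal B$, and $\BB$ is a tuple of independent columns with law $\pi$.

We will use two concentration bounds. Let $X,X'$ be independent $u$-samples of a list $c$ with $d^2(c)<\infty$. Then
\begin{equation}\label{eq:conc}
\E\,d(X-X')^2\le2\ell^2u\,d^2(c),\qquad\Pr\big[d(X-X')^2>\ell^5d^2(c)\big]\le2^{-\Omega(\ell^3)}.
\end{equation}
To see this, take cheapest representations $c_i=\sum_vn_{iv}v$. Then $d(X-X')\le\sum_v|\sum_i(\epsilon_i-\epsilon_i')\kappa_vn_{iv}|$, where $\epsilon_i,\epsilon_i'$ are the sampling indicators, and $\sum_{i,v}\kappa_v^2n_{iv}^2\le d^2(c)$. Apply the variance formula or Hoeffding's inequality for each $v$, and then Cauchy--Schwarz over $v$.

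Let $u_0$ be the power of two in $(\ell^{-11}/2,\ell^{-11}]$. A list $c$ is \emph{balanced} if it has at most $2n$ entries, $d^2(c)\le2\ell^9$, and its $u$-sample $X$ satisfies $\E\,d(X)^2\le\ell^{12}u$ for every rate $u\le u_0$. For these rates, compare $X$ with an independent copy, which has $d\le2\ell^6$ with probability at least $3/4$. Then~\eqref{eq:conc} gives
\begin{equation}\label{eq:tail}
\Pr[d(X)>\ell^8]\le2^{-\Omega(\ell^3)}.
\end{equation}

As a polynomial in the probabilities $\pi(b)$, the measure $T_c[\pi]$ can have degree $2n$. After convolution with $Q$, a much smaller degree suffices.

\begin{lemma}\label{lem:poly}
For every balanced $c$ there is a polynomial $\Psi[\pi]$ of degree at most $2\ell^6$, whose coefficients are signed measures on $G$, such that $\|(T_c[\pi]-\Psi[\pi])Q\|\le\ell^{-r}$ for all $\pi$ supported on $\mathcal B$.
\end{lemma}

\begin{proof}
Let $\lambda=\sum_i(\delta_{c_i}-1)$. We first show that $\|\lambda\xi^2\|\le1/2$. Let $P_u$ be the law of a $u$-sample of $c$, and put $\lambda_u=(P_u-1)/u$. A $2u$-sample is the sum of two disjoint $u$-samples $X,X'$. Hence $\lambda_{2u}-\lambda_u=\E(\delta_X-1)(\delta_{X'}-1)/(2u)$, and for rates $u\le u_0$,
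\[
\|(\lambda_{2u}-\lambda_u)\xi^2\|\le\frac{4\beta^2\,\E\,d(X)d(X')}{2u}\le2\beta^2\ell^{12}.
\]
Also $\|\lambda_{u_0}\xi^2\|\le2\beta\ell^6/\sqrt{u_0}$, and $\|\lambda_u-\lambda\|=O(n^2u)\le1/4$ for $u=2^{-\ell}$. Summing over the dyadic rates proves the bound.

Put $A_i=T_{c_i}-1$, $L=\sum_iA_i$ and $E_i=T_{c_i}e^{-A_i}-1$. For $t\ge0$, $e^{tA_i}$ is a probability measure. We have $T_c=e^L\prod_i(1+E_i)$. Grouping terms by their $r$ smallest indices gives
\[
\prod_i(1+E_i)=F+\sum_{|I|=r}\ \prod_{i\in I}E_i\prod_{l>\max I}(1+E_l),\qquad F=\sum_{|I|<r}\ \prod_{i\in I}E_i.
\]
After multiplication by $e^L$, the term indexed by $I$ is a probability measure times $\prod_{i\in I}(T_{c_i}-e^{A_i})$. Moreover, $T_{c_i}-e^{A_i}=-A_i^2\int_0^1(1-t)e^{tA_i}\,dt$. So~\eqref{eq:absorb}, with one independent column for each factor $A_i$, gives
\[
\|(T_c-e^LF)Q\|\le\big(4\beta^2d^2(c)\big)^r+(8n)^r2^{-\ell^6/2}.
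\]

In $F$, replace each $E_i$ by its Taylor polynomial of degree $\ell^4$ in $A_i$. Since $\|A_i\|\le2$, this changes $E_i$ by at most $2^{-\ell^4}$. The result $\tilde F$ has degree at most $\ell^6$ in $\pi$, and
\[
\|\tilde F\|\le2^{O(\ell^3)},\qquad\|F-\tilde F\|\le2^{O(\ell^3)-\ell^4}.
\]
Let $\Psi=\tilde F\sum_{t<\ell^4}L^t/t!$. The remainder in this series for $e^L$ is $L^{\ell^4}$ times a measure of norm at most $1$. Since $L=\E_{B\sim\pi}B\lambda$, we can apply~\eqref{eq:absorb} with each column used twice, and obtain
\[
\|L^{\ell^4}Q\|\le2^{-\ell^4}+(4n)^{\ell^4}2^{-\ell^6/2}.
\]
Multiplying this by $\|\tilde F\|$ and adding the other two errors gives at most $\ell^{-r}$.
\end{proof}

We next replace independent columns for all entries by independent columns for $R$ buckets, and extrapolate to $R=\infty$. The polynomial dependence on $1/R$ is familiar from small-range distributions~\cite{zhandry}, and the choice of weights uses an argument of Ehlich and Zeller~\cite{ez}.

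Every point of $[0,1/R_0]$ is within $R_0^{-2}$ of some $1/R$ with $R_0\le R\le R_1$. For a real polynomial $P$ of degree at most $\Delta=2\ell^6$, Markov's inequality gives $|P'|\le2\Delta^2R_0\max|P|$ on this interval. As $R_0\ge4\Delta^2$, it follows that $|P(0)|\le2\max_R|P(1/R)|$. By duality there are weights $w_R$ with
\[
\sum_R|w_R|\le2,\qquad\sum_Rw_RP(1/R)=P(0)\quad\text{for all such }P.
\]
In particular $\sum_Rw_R=1$.

Let $z=(z_1,\dots,z_h)$ be any list with $h\le\ell^9$, padded with zeros to a point of $\Gamma^{R_1}$. Let $c$ be balanced. Take a row of $c$ of width $R$, conditioned on all its bucket sums having $d\le\ell^8$. Pad it with zeros, add $z$, and call the resulting law $\nu_R$. Put
\[
\nu(z,c)=\sum_Rw_R\nu_R,\qquad\Xi=\xi^{\otimes R_1}.
\]

\begin{lemma}\label{lem:merge}
We have $\|(\E\,\BB\nu(z,c)-T_zT_c)Q\|\le4\ell^{-r}$. Moreover, if $d(z_l-z_l')\le2$ for all $l\le h$, and $X_R$ is in the support of $\nu_R$ for each $R$, then pointwise
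\begin{equation}\label{eq:ratio}
0.99\,\delta_{z'}\Xi\ \le\ \sum_Rw_R\delta_{X_R}\Xi\ \le\ 1.01\,\delta_{z'}\Xi.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:tail}, the conditioning changes $\nu_R$ by $2^{-\Omega(\ell^3)}$. Without it,
\[
\E\,\BB\nu_R=\E\big[\delta_{B_1z_1+\dots+B_hz_h}\,T_c[\hat\pi_R]\big],
\]
where $\hat\pi_R$ is the empirical law of $B_1,\dots,B_R$. This law is supported on $\mathcal B$. So, after convolution with $Q$, Lemma~\ref{lem:poly} lets us replace $T_c$ by $\Psi$ at a cost of $\ell^{-r}$.

A monomial of degree $t$ in $\hat\pi_R$ is $R^{-t}$ times a sum over tuples in $[R]^t$. The expected contribution of a tuple depends only on its entries that are at most $h$ and on the equalities among its other entries. A pattern with $t'$ distinct other entries occurs $(R-h)(R-h-1)\cdots(R-h-t'+1)$ times. So the expectation is a polynomial in $1/R$ of degree at most $\Delta$. Its constant term comes from $t'=t$, and equals $T_z\Psi[\pi]$. Apply the weights $w_R$, and then Lemma~\ref{lem:poly} for $\pi$. This proves the first claim.

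For the second, the coordinates of $X_R-z'$ have total $d$-norm at most $R_1(\ell^8+2)\le2/(\beta\ell)$. So $\delta_{X_R}\Xi$ is within a factor $e^{\pm2/\ell}$ of $\delta_{z'}\Xi$. Now use $\sum w_R=1$ and $\sum|w_R|\le2$.
\end{proof}

We can now express the contribution of a cell as a substitute plus a rare correction.

\begin{lemma}\label{lem:cell}
Let $\mathcal C$ be a known set of inputs that satisfy Lemma~\ref{lem:noise}(b). From the stored values of a cell with content $a\in\mathcal C$, one can compute an input $\tilde a\in\mathcal C$, a list $f$ and a probability measure $\eta$ on $\Gamma^k$ such that
\begin{equation}\label{eq:cell}
T_aQ\ \approx\ \E\Big[(1-\alpha)\,T_{\tilde a}Q+\alpha\,T_f\,(\BB\eta)\,Q_\BB\Big].
\end{equation}
The expectation is over the cell's samples and rows, the coins of the computation, and an independent $\BB$.
\end{lemma}

\begin{proof}
Both sides of~\eqref{eq:cell} are probability measures, so we may ignore events of negligible probability. If a choice below is impossible, we return arbitrary values with $\tilde a\in\mathcal C$.

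\emph{Step 1: the large entries.} This step adapts CountSketch~\cite{ccf}. Pair up the $u_0$-samples of the first batch. For a label $\sigma$, take the first $r$ pairs $(X,X')$ in which $\sigma$ is kept in $X$ and not in $X'$. These exist except with negligible probability. The chance that a pair includes one of the entries deleted in (b), other than $\sigma$, is at most $2u_0\ell^8$. By~\eqref{eq:conc}, each pair therefore satisfies $d(X-X'-a(\sigma))\le1$ with probability at least $0.9$.

Choose $z'(\sigma)$ within distance $1$ of a strict majority of these differences. Two strict majorities intersect, so $d(z'(\sigma)-a(\sigma))\le2$ for all labels, except with negligible probability. Let $H=\{\sigma:d(z'(\sigma))>3\}$. For an input $e$, write $e_H$ for its values on $H$ and $e^\circ$ for its nonzero values off $H$. The entries of $a_H$ have $d>1$ and those of $a^\circ$ have $d\le5$. By (b), $h=|H|\le\ell^9$ and $d^2(a^\circ)\le\ell^9$.

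\emph{Step 2: cancelling the drift.} For each list $e$ of size at most $n$ with $d^2(e)\le\ell^9$, and each rate $u$, fix a center $m_u(e)$ such that a $u$-sample $X$ of $e$ satisfies $\E\,d(X-m_u(e))^2\le2\ell^{11}u$. One exists by~\eqref{eq:conc}. For every rate $u\le u_0$, take the first $r$ samples of the second batch that avoid $H$. They are independent $u$-samples of $a^\circ$.

Among these lists choose $f$ such that, at each of these rates, a strict majority of the samples are within $\sqrt{20\ell^{11}u}$ of $m_u(f)$. Except with negligible probability, $a^\circ$ also qualifies, and so $d(m_u(f)-m_u(a^\circ))\le2\sqrt{20\ell^{11}u}$. It follows that the concatenation $(a^\circ,-f)$ is balanced. So is $(f,-f)$, by~\eqref{eq:conc}.

From now on fix $H,z',f$. Call $e\in\mathcal C$ a \emph{candidate} if $(e^\circ,-f)$ is balanced and $d(e(\sigma)-z'(\sigma))\le2$ on $H$. Thus $a$ is a candidate. For a candidate put $\nu_e=\nu(e_H,(e^\circ,-f))$.

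\emph{Step 3: undoing the cancellation.} Let $\nu_0=\nu(\emptyset,(f,-f))$ and $U=\E\,\BB\nu_0$. On $r-1$ blocks of $R_1$ coordinates define
\[
\iota=\sum_{t<r}(\delta_0-\nu_0)^{\otimes t}\otimes\delta_0^{\otimes(r-1-t)},\qquad\zeta=\iota\,\Xi^{\otimes(r-1)}.
\]
The measure $\iota$ has mass $1$ and norm at most $3^r$. By~\eqref{eq:ratio}, $|(\delta_0-\nu_0)\Xi|\le0.01\,\Xi$ pointwise, so $\zeta$ is a probability measure. Hence the linear map
\[
\mathcal J(\omega)=T_f\,\E\big[\BB(\omega\otimes\zeta)\,Q_\BB\big]
\]
on signed measures on $\Gamma^{R_1}$ does not increase norms. Let $V=\E\,\BB\iota=\sum_{t<r}(1-U)^t$. For every candidate $e$,
\begin{align}
\mathcal J(\nu_e\Xi)&\approx T_f\,(\E\,\BB\nu_e)\,VQ\approx T_eT_fT_{-f}VQ\notag\\
&\approx T_eUVQ=T_e\big(1-(1-U)^r\big)Q\approx T_eQ.\label{eq:J}
\end{align}
The first step is~\eqref{eq:absorb}. The second and third use Lemma~\ref{lem:merge}, each with error at most $4\cdot3^r\ell^{-r}$. The last uses $\|(1-U)^rQ\|\le0.01^r+3^r2^{-\ell^6/2}$, again from~\eqref{eq:absorb}.

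\emph{Step 4: the substitute and the correction.} A row of width $R\ge R_0\ge h^2$ separates the labels of $H$ with probability at least $1/2$. For each $R$, take the first $\lceil r/\alpha^2\rceil$ rows that do. Rename their buckets so that the labels of $H$ occupy buckets $1,\dots,h$ in order, and subtract freshly generated rows of $f$. Up to negligible total variation, this produces independent samples from the laws $\nu_R$ that define $\nu_a$. We treat them as exact samples. Combining their empirical laws with the weights $w_R$ gives a measure $\hat\nu$ of mass $1$ with $\E\hat\nu=\nu_a$.

By~\eqref{eq:ratio} and Hoeffding's inequality, $(\hat\nu-(1-\alpha)\nu_a)\Xi$ is negative at any given point with only negligible probability. Its negative part is always at most $1.01\,\delta_{z'_H}\Xi$, and therefore has negligible expected mass. Choose the candidate $\tilde a$ that minimizes the mass of the negative part of $(\hat\nu-(1-\alpha)\nu_{\tilde a})\Xi$. This signed measure has total mass $\alpha$. Let $\omega$ be its positive part, normalized to mass $1$. Then
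\[
\E\,\big\|\hat\nu\Xi-(1-\alpha)\nu_{\tilde a}\Xi-\alpha\omega\big\|
\]
is negligible. Apply $\mathcal J$, take expectations, and use~\eqref{eq:J} for $a$ and for $\tilde a$. This gives~\eqref{eq:cell} with $\eta=\omega\otimes\zeta$.
\end{proof}

\subsection{Simulating all cells}\label{sec:all}
It remains to supply $Q$. The readout maintains $S=4k\ell^9$ probability measures $q_1,\dots,q_S$ on $G$, called \emph{reservoirs}, and $Q$ is their product. A column $b$ is \emph{$j$-smooth} if
\[
\TV(q_i,\delta_{bw}q_i)\le1/2\qquad\text{for all }i\le S\text{ and }w\in\mathcal M_j.
\]
Every column is $M$-smooth. Let $\Ent$ denote entropy in bits, and let $\mathcal E=\sum_i\Ent(q_i)$. Then $0\le\mathcal E\le Ss$.

The next two lemmas say that smooth columns can be absorbed cheaply, and that columns which are not smooth create entropy. The first uses Bernoulli part extraction~\cite{mcdonald}. The second uses the link between entropy growth and smoothness of random walks, as in~\cite{bdky}.

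\begin{lemma}\label{lem:extract}
The measure $Q$ absorbs the $j$-smooth columns, for the noise $\xi_j$. For each tuple $\bb$, one can take $Q_\bb$ to be the expected product of a random new tuple of reservoirs, for which the expected decrease in $\mathcal E$ is at most $2S$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:noise}(a), $\bb(\xi_j^{\otimes k})$ is within $k2^{-\ell^6}$ of a product of at most $4k\ell^3$ factors. Each factor $\tau$ is supported on a pair $\{0,g\}$, where $\TV(q,\delta_gq)\le1/2$ for every reservoir $q$. The measure $q_0(y)=\min(q(y),q(y+g))$ has mass $t\ge1/2$ and satisfies $\tau q_0\le q$. Thus
\[
q=t\,\tau q'+(1-t)q''
\]
for probability measures $q',q''$. An \emph{attempt} replaces $q$ by $q'$ with probability $t$, which is a success, and otherwise by $q''$. Since $\Ent(q)\le1+t(1+\Ent(q'))+(1-t)\Ent(q'')$, an attempt loses at most two bits in expectation.

Give each factor its own $\ell^6$ reservoirs, and make attempts on them until one succeeds. The product of the new reservoirs and the successful factors has expectation exactly $Q$. All factors succeed except with probability $4k\ell^32^{-\ell^6}$. So the total error is at most $2^{-\ell^6/2}$.
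\end{proof}

\begin{lemma}\label{lem:gain}
Let $\gamma=1/(1280\,\ell^{107}MS)$. Suppose that $a$ satisfies Lemma~\ref{lem:noise}(c) at a level $j>1$. Suppose also that, for independent $B,B'\sim\pi$, the column $B-B'$ fails to be $(j-1)$-smooth with probability at least $1/M$. Then some reservoir $q$ has $\Ent(T_aq)-\Ent(q)\ge\gamma$.
\end{lemma}

\begin{proof}
By a union bound, some reservoir $q$ and some $w\in\mathcal M_{j-1}$ satisfy
\begin{equation}\label{eq:rough}
\E\,\TV(q,\delta_{(B-B')w}\,q)^2\ge\frac1{16\ell^3MS}.
\end{equation}
Let $\mathfrak m$ be the probability measure on the characters $\chi$ of $G$ given by the squared moduli of the Fourier coefficients of $\sqrt q$. Relative entropy is at least squared Hellinger distance, and the mean of a random vector minimizes its mean squared distance. So, for $W\sim T_a$,
\[
\Ent(T_aq)-\Ent(q)=\E\,\mathrm{KL}(\delta_Wq\,\|\,T_aq)\ge\E\big\|\delta_W\sqrt q-T_a\sqrt q\big\|_2^2=\int\big(1-|\widehat{T_a}(\chi)|^2\big)\,d\mathfrak m.
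\]
For fixed $\chi$, define a random $\theta$ by $\chi((B-B')z)=\exp(2\pi\sqrt{-1}\,\theta\cdot z)$. Then $1-|\widehat{T_z}(\chi)|^2=\E[1-\cos(2\pi\theta\cdot z)]\ge\E\dist{\theta\cdot z}^2$. Taking the product over the entries of $a$ and using (c),
\[
1-|\widehat{T_a}(\chi)|^2\ge\tfrac12\min\big(1,\E\,\psi_a(\theta)\big)\ge\frac{\E\dist{\theta\cdot w}^2}{2\ell^{104}}\ge\frac{\E|1-\chi((B-B')w)|^2}{80\,\ell^{104}}.
\]
Finally, $\TV(q,\delta_gq)^2\le\|\sqrt q-\delta_g\sqrt q\|_2^2=\int|1-\chi(g)|^2\,d\mathfrak m$. Integrate and use~\eqref{eq:rough}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Set
\[
\alpha=\frac{\varepsilon\gamma}{100S(M+1)},\qquad K=\Big\lceil\frac{100Ss}{\varepsilon\gamma}\Big\rceil.
\]
The readout first applies Lemma~\ref{lem:noise} to the pilot. Let $\mathcal C_j$ be the set of inputs on the labels that satisfy (b) and (c) at level $j$. Except with negligible probability, every cell's content lies in its $\mathcal C_j$. The readout gives up if some $\mathcal C_j$ is empty.

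\emph{The readout.} Its state consists of the reservoirs, a shift $y\in G$, and a measure $\mu$ on columns whose mass $u$ is the total mass of the unused cells. Initially $q_i=\delta_0$, $y=0$ and $\mu=\pi_*$. While a cell remains, it performs the following step.
\begin{enumerate}
\item Let $t$ be the least level with an unused cell. Find the least $j\ge t$ for which some column $b_0$ satisfies
\[
\mu\{b:b-b_0\text{ is }j\text{-smooth}\}\ge ju/M.
\]
The level $j=M$ always qualifies. Let $\bar\pi$ be $\mu$ conditioned on this set, and let $\pi$ be the law of $B-b_0$ for $B\sim\bar\pi$. Call the step \emph{productive} if $j>t$.
\item Take an unused cell at level $j$, with content $a$. Replace $\mu$ by $\mu-p_j\bar\pi$. Add $b_0\sum_ia_i$ to $y$; the sum is stored as a row of width $1$. Compute $(\tilde a,f,\eta)$ by Lemma~\ref{lem:cell} with $\mathcal C=\mathcal C_j$.
\item With probability $1-\alpha$, multiply one reservoir by $T_{\tilde a}[\pi]$, choosing the one whose entropy grows most. Otherwise draw $\BB\sim\pi^k$, update the reservoirs by Lemma~\ref{lem:extract}, and add to $y$ a sample from $T_f[\pi]\,(\BB\eta)$.
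\end{enumerate}
The readout also gives up if the number of productive steps reaches $K/2$. If all cells are used, it outputs a sample from $\delta_yQ$.

\emph{The steps are possible.} The level $t$ never decreases, so cells at levels above $t$ have been used only in productive steps. More than $K/2$ remain at each such level. If $t<M$, then $u\ge Kp_t/4\ge Mp_j$. If $t=M$, then $j=M$ and $u\ge p_j$. In both cases $p_j\le ju/M$, so $\mu-p_j\bar\pi$ is nonnegative.

\emph{There are few productive steps.} In a productive step the level $j-1$ did not qualify. Hence, for every column $b'$,
\[
\bar\pi\{b:b-b'\text{ is }(j-1)\text{-smooth}\}<(j-1)/j\le1-1/M.
\]
Since $\tilde a\in\mathcal C_j$, Lemma~\ref{lem:gain} applies to it. So the first branch of Step~3 increases $\mathcal E$ by at least $\gamma$ in a productive step, and it never decreases $\mathcal E$. The second branch has probability $\alpha$ and loses at most $2S$ in expectation. There are at most $(M+1)K$ steps, so the number $N$ of productive steps satisfies
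\[
(1-\alpha)\gamma\,\E N\le Ss+2\alpha S(M+1)K\le0.03\,\varepsilon\gamma K.
\]
Therefore $\Pr[N\ge K/2]\le0.12\,\varepsilon$.

\emph{The output has the right law.} Let $\mathcal A$ be the set of labels of $x$ in unused cells, and consider the probability measure
\[
Z=\delta_y\,Q\prod_{\sigma\in\mathcal A}T_{x(\sigma)}[\mu/u].
\]
Initially $Z=T_x[\pi_*]$. When all cells are used, $Z$ is the conditional law of the output.

Condition on the pilot, the contents of the used cells, and all other randomness used so far. The labels in $\mathcal A$ are still independently distributed among the unused cells in proportion to mass. So each belongs to the next cell with probability $p_j/u$. Let primes denote values after the step. By linearity in the column law,
\[
T_z[\mu/u]=(p_j/u)\,T_z[\bar\pi]+(1-p_j/u)\,T_z[\mu'/u'],
\]
where the second term is absent in the last step. Expanding the product gives
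\[
\prod_{\sigma\in\mathcal A}T_{x(\sigma)}[\mu/u]=\E\Big[T_a[\bar\pi]\prod_{\sigma\in\mathcal A'}T_{x(\sigma)}[\mu'/u']\Big].
\]
Now condition also on $a$. The choices defining this cell's samples and rows are fresh. If $a\in\mathcal C_j$, Lemmas~\ref{lem:cell} and~\ref{lem:extract} give
\[
\E[\delta_{y'}Q']\approx\delta_{y+b_0\sum_ia_i}\,T_a[\pi]\,Q=\delta_y\,T_a[\bar\pi]\,Q.
\]
The event $a\notin\mathcal C_j$ has negligible unconditional probability. Thus each step changes $\E Z$ negligibly, where we freeze $Z$ if the readout gives up. There are at most $2^\ell$ steps. Including collisions of labels, the total variation error is at most $\varepsilon/4+0.12\,\varepsilon+2^{-\Omega(\ell^2)}\le\varepsilon$.
\end{proof}

\section{Lexical Invariant Pooling Theory of Graphs}
On a graph, the same hashed feature reaches several nodes along walks of several lengths. The resulting pooled vectors are correlated, and link predictors use this correlation, for instance to count common neighbors~\cite{dong}. We consider networks that propagate linearly and then apply an arbitrary readout, as in~\cite{sgc}.

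\begin{definition}\textbf{(linear message passing)}~
Let $(A,X)$ be a graph with at most $n$ nodes and string features $X$, and let $v_1,\dots,v_t$ be target nodes. An \emph{$s$-bit linear message passing network of depth $h$} is a random pair $(\phi,\rho)$, where $\phi:\Sigma^*\to G$ and $G$ is an abelian group with $|G|\le2^s$. It outputs
\[
\rho\Big(A,\ v_1,\dots,v_t,\ \big((A^j\phi(X))_{v_i}\big)_{1\le i\le t,\ 0\le j\le h}\Big).
\]
A task on such inputs is \emph{lexical invariant} if its acceptable answers are preserved by injective renaming of the features.
\end{definition}

\begin{theorem}\label{thm:graph}
For all $n,s,t,h\ge1$ and $0<\varepsilon\le1/5$, there is a random $0/1$ embedding $\Phi$ of width
\[
s\,\varepsilon^{-3}\big(t\,h\log_2(2ns/\varepsilon)\big)^{O(1)}
\]
with the following property. Every lexical invariant task with $t$ targets that is solved with error $\delta$ by an $s$-bit linear message passing network of depth $h$ is solved with error $\delta+\varepsilon$ by a network of the same depth with embedding $\Phi$.
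\end{theorem}

To relate this to~\cite{zhang}, let $D$ be the difference matrix of $X$. The role of the counts is now played by the columns of $D,AD,\dots,A^hD$, restricted to the target rows, with one column taken for each distinct feature.

\begin{proof}
Put $m=t(h+1)$. For a string $\sigma$, let $x(\sigma)\in\Z^m$ have coordinates $(A^j\mathbf 1_{X=\sigma})_{v_i}$. This input has size at most $mn^h$. Take $\Phi$ from Theorem~\ref{thm:sim} with this size bound, budget $ms$ and accuracy $\varepsilon/2$. The target rows of the matrices $A^j\Phi(X)$ are exactly $\sum_\sigma\Phi(\sigma)\otimes x(\sigma)$.

Rename the features of the competing network at random, as in the proof of Theorem~\ref{thm:set}, at a cost of $\varepsilon/2$. Given $(\phi,\rho)$, the distinct features then receive independent and identically distributed embeddings $g_\sigma\in G$. The target states together equal $\sum_\sigma B_\sigma x(\sigma)\in G^m$, where $B_\sigma z=(z_1g_\sigma,\dots,z_mg_\sigma)$. Theorem~\ref{thm:sim} samples their joint law within $\varepsilon/2$, and we apply $\rho$.
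\end{proof}

\section{Examples and Limits}
We ran no experiments. Two examples show that the hypotheses are needed.

First, the task must be lexical invariant. Testing whether a set contains a fixed string $\sigma_i$ is done by a one-bit DeepSet. By the index bound, an embedding that serves these tasks for all $i\le n$ needs $\Omega(n)$ bits.

Second, the pooling must be linear in the counts. Consider the tasks ``some string occurs exactly $i$ times'' for $i\le\sqrt n$. Each is solved with $O(\log n)$ bits per state by a model that computes the counts, applies a nonlinear map, and pools again, as DeepCount and DiffGIN do in~\cite{zhang}. Every subset of $\{1,\dots,\lfloor\sqrt n\rfloor\}$ occurs as a set of counts, so a single summary that serves all these tasks needs $\Omega(\sqrt n)$ bits.

Our theorems concern the information kept in the pooled vector. They do not bound the running time or working memory of the readout, and they treat the random seed as free, for our embedding and for its competitors alike. The power of the logarithm given by the proof is far too large for practical use. Finding the best power, and an efficient readout when the competing model is efficient, remain open.

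\end{document}
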